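\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\mG}{{\mathcal G}}
\newcommand{\bN}{{\mathbb N}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bI}{{\mathbb I}}
\newcommand{\coS}{\langle\mS\rangle}
\newcommand{\coqS}[1]{\langle\mS\wedge #1\rangle}

\begin{document}

\title{Stability of MaxWeight-$(f,g)$:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single-hop switched network, the MaxWeight-$(f,g)$ policy draws a schedule whose mean solves
\begin{align*}
&\text{maximize} &&\sum_{j\in\mJ} g_j(s_j)f_j(Q_j)\\
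&\text{over} && s\in\coqS{Q},
\end{align*}
where the weights $f_j$ are nondecreasing and the utilities $g_j$ are concave and strictly increasing. Walton proved throughput optimality when every $f_j$ is the same power function, and asked about other weights.

We determine which weights work. If $f_j(n)\to\infty$ and $f_j(n+1)/f_j(n)\to1$ for each $j$, then the network is positive recurrent under all subcritical i.i.d.\ arrivals. Only a finite mean is needed, and the weights need bear no relation to each other or to the tails of the arrivals. Conversely, suppose there are at least two queues and no derivative $g_j'$ decays exponentially. If even one weight fails the condition, then for some set of schedules the policy is transient under bounded subcritical arrivals. We also find exactly which moments of the total queue size are finite, and we prove tightness under stationary ergodic arrivals.
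\end{abstract}

\section{Introduction}\label{sec:intro}
In a switched network, only certain combinations of queues can be served together. Tassiulas and Ephremides \cite{TaEp92} showed that such a network can be stabilized without knowing its arrival rates: it suffices to weight each queue by its size and to serve the heaviest combination. This is the MaxWeight policy. It is \emph{throughput optimal}, meaning that it is stable throughout the interior of the capacity region.

Many variants of the rule are also throughput optimal, and it is natural to ask where this family ends. We first describe the variants considered here and the obstacle to analysing them.

\subsubsection*{MaxWeight-$(\alpha,g)$}
Walton \cite{Wa13} combined MaxWeight with the utility maximizing allocations of bandwidth sharing networks. His policy chooses the mean service vector $s$ to maximize $\sum_j g_j(s_j)Q_j^\alpha$, where $Q_j$ is the size of queue $j$, $\alpha>0$, and the $g_j$ are concave. The main theorem of \cite{Wa13} is that this policy is throughput optimal for i.i.d.\ arrivals with finite variance. The proof is by fluid limits. It uses the fact that the maximizer does not change when all queues are multiplied by a constant.

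\subsubsection*{MaxWeight-$(f,g)$}
Replacing $Q_j^\alpha$ by a nondecreasing function $f_j(Q_j)$ gives the MaxWeight-$(f,g)$ policy, whose stability is posed as a question in \cite{Wa13}. Scale invariance is now lost. One can instead apply Foster's criterion to a function of the form
\begin{equation}\label{classical}
\sum_{j}\gamma_j\int_0^{q_j}f_j(x)\,dx .
\end{equation}
In this way Shneer and Stolyar \cite{ShSt18} prove stability for a common weight satisfying $f(n+1)/f(n)\to1$, when arrivals are Bernoulli.

This method requires a restriction on the arrivals. If $f_j(n)=e^{\sqrt n}$ and the arrivals have a power-law tail, then \eqref{classical} has infinite expectation after one step. For a common power weight, one can take a root of \eqref{classical} and obtain a Lipschitz function with drift bounded away from zero. For different weights this fails. When $f_1(n)=n$ and $f_2(n)=n^2$, the gradient on the level set of height $x$ has order $x^{1/2}$ at one end and $x^{2/3}$ at the other, and no rescaling makes both of order one.

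\subsubsection*{Contribution}
We prove that the conditions
\[
f_j(n)\to\infty\qquad\text{and}\qquad \frac{f_j(n+1)}{f_j(n)}\to1
\]
give positive recurrence for all subcritical i.i.d.\ arrivals with a finite mean (Theorem~\ref{thm:stable}). The total queue size then has the same finite moments as a single-server queue with the same input, and it remains tight if the arrivals are only stationary and ergodic. The key step is to construct, for any such weights, a Lipschitz Lyapunov function whose gradient is nearly parallel to that of \eqref{classical} and is bounded away from zero. The bounds do not depend on the weights.

We then prove that the same conditions are necessary for a policy that is to work for every set of schedules (Theorem~\ref{thm:unstable}). This holds for linear, logarithmic and $\alpha$-fair utilities, among others. For example, MaxWeight ceases to be throughput optimal if queue sizes are rounded down to powers of two, although this alters no weight by more than a factor of two.

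\section{Related work}\label{sec:related}
MaxWeight originates in \cite{TaEp92} and was applied to input-queued switches by McKeown et al.\ \cite{MMAW99}. For linear utilities, Andrews et al.\ \cite{AKRSVW04} treat power weights. Eryilmaz, Srikant and Perkins \cite{ESP05} allow more general weights, under essentially the conditions displayed above together with a tail condition on the arrivals. Markakis, Modiano and Tsitsiklis \cite{MMT11} allow a different power $\alpha_j$ at each queue, assuming that the arrivals to queue $j$ have a finite moment of order $\alpha_j+1$. Meyn \cite{Me09} and Leonardi \cite{Le13} take the weights to be the gradient of a potential. Leonardi assumes bounded arrivals, and names necessary and sufficient conditions for throughput optimality as the long-term goal.

For concave utilities, the theorem of \cite{Wa13} also appears in \cite{Wa14}. Both papers remark that finite variance is inessential for power weights. The closest result to ours is \cite[Theorem~1]{ShSt18}. It assumes the same weight and utility at every queue, at most one service per queue per slot, and Bernoulli arrivals; its rate region need not be convex. Thus our condition on the weights is taken from \cite{ESP05,ShSt18}. What is new, to our knowledge, is that it suffices for all arrivals with a finite mean, and that it is necessary.

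For homogeneous policies, moment bounds follow from the fluid method of Dai and Meyn \cite{DaMe95}. Shah, Tsitsiklis and Zhong \cite{STZ10} obtain exponential tails for power weights by using a root of \eqref{classical}, and our Lyapunov function can be seen as a replacement for that root. On the negative side, the longest-queue-first policy, which is the formal limit of very steep weights, is not always throughput optimal; see Dimakis and Walrand \cite{DiWa06}. Theorem~\ref{thm:unstable} shows that arbitrarily small and arbitrarily sparse relative jumps already cause instability.

We borrow two ideas. The tangent inequality in Lemma~\ref{lem:weights} goes back to Bonald and Massouli\'e \cite{BoMa01} and is used in \cite{Wa13,ShSt18}. The treatment of a single-server queue with ergodic input is that of Loynes \cite{Lo62}.

\section{Structure}\label{sec:structure}
Section~\ref{sec:notation} sets out the network. Section~\ref{sec:policy} defines the policy and states Theorems~\ref{thm:stable} and~\ref{thm:unstable}. In Section~\ref{sec:lyap} we define the Lyapunov function and state a bound on its gradient, Proposition~\ref{prop:grad}. This bound is the central step and is proved in Section~\ref{sec:grad}. Section~\ref{sec:rec} uses it to compare the network with a single-server queue, and deduces Theorem~\ref{thm:stable}. Section~\ref{sec:unstable} proves Theorem~\ref{thm:unstable} and does not rely on the three sections before it. Two routine lemmas are proved in the Appendix.

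\section{Queueing Network Notation}\label{sec:notation}
The model is that of \cite{Wa13}. Time is discrete and the queues are indexed by a finite set $\mJ$ of size $d$. We write $\|\cdot\|$ for the $L_1$-norm, $x^+=\max\{x,0\}$, and $\wedge$ for the componentwise minimum.

The schedules form a finite set $\mS\subset\bZ_+^\mJ$ that contains $0$. Its convex hull $\coS$ is assumed to have non-empty interior. We put
\[
M=\max\{\sigma_j:\sigma\in\mS,\ j\in\mJ\}\ge1 .
\]
In state $q\in\bZ_+^\mJ$ the possible service vectors are $\mS\wedge q=\{\sigma\wedge q:\sigma\in\mS\}$, with convex hull $\coqS{q}$.

The arrivals $a(t)\in\bZ_+^\mJ$, $t\in\bN$, have a finite mean $\bar a$. Unless stated otherwise they are i.i.d.\ over time. Their components may be dependent. They are \emph{subcritical} if $\bar a$ lies in the interior of $\coS$. From a deterministic initial state $Q(0)$, the queues evolve by
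\[
Q(t+1)=Q(t)-\sigma(t+1)+a(t+1),\qquad \sigma(t+1)\in\mS\wedge Q(t).
\]

The Markov chains below need not be irreducible. We call $Q$ \emph{positive recurrent} if there is a finite set of states such that, from every initial state, the first time $t\ge1$ at which $Q(t)$ is in this set has finite mean. For an irreducible chain this is the usual notion. A policy is \emph{throughput optimal} for $\mS$ if $Q$ is positive recurrent under all subcritical i.i.d.\ arrivals.

\section{MaxWeight-$(f,g)$}\label{sec:policy}
Each queue has a \emph{weight} $f_j:\bN\to(0,\infty)$, which is nondecreasing. We set $f_j(0)=0$. Each queue also has a \emph{utility} $g_j:(0,\infty)\to\bR$, which is concave and strictly increasing. We set $g_j(0)=g_j(0+)\in[-\infty,\infty)$. The right derivative $g_j'$ is positive and nonincreasing, and
\begin{equation}\label{tangent}
g_j(s)\le g_j(x)+g_j'(x)(s-x),\qquad s\ge0,\ x>0.
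\end{equation}

For each state $q$, let $\bar\sigma(q)$ be any solution of
\begin{subequations}\label{MWfg}
\begin{align}
&\text{maximize} && G_q(s)=\sum_{j:\,q_j>0} g_j(s_j)f_j(q_j)\\
&\text{over} && s\in\coqS{q},
\end{align}
\end{subequations}
and fix any distribution on $\mS\wedge q$ with mean $\bar\sigma(q)$. When $Q(t)=q$, the MaxWeight-$(f,g)$ policy draws $\sigma(t+1)$ from this distribution by means of a uniform random variable $U(t+1)$. The $U(t)$ are independent of each other and of the arrivals. Our results hold however these choices are made.

We call a weight $f_j$ \emph{admissible} if
\begin{equation}\label{admissible}
\lim_{n\to\infty}f_j(n)=\infty\qquad\text{and}\qquad\lim_{n\to\infty}\frac{f_j(n+1)}{f_j(n)}=1 .
\end{equation}
For the converse theorem only, we require that marginal utilities do not decay exponentially:
\begin{equation}\label{gcond}
\limsup_{s\to\infty}\frac{\log g_j'(s)}{s}=0,\qquad j\in\mJ .
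\end{equation}

\begin{remark}
The weights $\log\log(n+2)$, $n^\alpha$ and $e^{\sqrt n}$ are admissible, and they may be used side by side in one network. The weights $(1+\delta)^n$, for $\delta>0$, and $2^{\lfloor\log_2n\rfloor}$ are not admissible. Taking $f_j(n)=n^\alpha$ for all $j$ gives the policy of \cite{Wa13}. Condition \eqref{gcond} holds for every utility that is unbounded above, such as $s$ and $\log s$, and for the $\alpha$-fair utilities $s^{1-\alpha}/(1-\alpha)$ of \cite{MoWa00}.
\end{remark}

Our main results are as follows.

\begin{theorem}[Stability]\label{thm:stable}
Consider the MaxWeight-$(f,g)$ policy with admissible weights and subcritical arrivals.
\begin{enumerate}
\item[(i)] The process $Q$ is positive recurrent. Moreover, there is a finite set that is reached from each state $q$ in expected time at most $C\|q\|$, where $C$ depends only on $\mS$ and $\bar a$.
\item[(ii)] For every $p>0$,
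\[
\sup_{t}\bE\|Q(t)\|^p<\infty\quad\Longleftrightarrow\quad\bE\|a(1)\|^{p+1}<\infty .
\]
If $\bE e^{\lambda\|a(1)\|}<\infty$ for some $\lambda>0$, then $\sup_t\bE e^{\lambda'\|Q(t)\|}<\infty$ for some $\lambda'>0$.
\item[(iii)] If the arrivals are stationary and ergodic instead of i.i.d., then the family $\{Q(t):t\in\bZ_+\}$ is tight.
\end{enumerate}
\end{theorem}

\begin{theorem}[Instability]\label{thm:unstable}
Suppose that $d\ge2$, that \eqref{gcond} holds, and that some $f_j$ is not admissible. Then there are a set of schedules $\mS$ and bounded subcritical i.i.d.\ arrivals, with independent components, such that under MaxWeight-$(f,g)$
\[
\|Q(t)\|\to\infty\quad\text{almost surely}
\]
from every initial state.
\end{theorem}

A positive recurrent chain visits a finite set infinitely often, so the two theorems give a characterization.

\begin{corollary}
Let $d\ge2$ and let the utilities satisfy \eqref{gcond}. Then MaxWeight-$(f,g)$ is throughput optimal for every set of schedules if and only if every $f_j$ is admissible. This remains true if only bounded arrivals are allowed.
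\end{corollary}

\section{Lyapunov function}\label{sec:lyap}
This section and the next are deterministic. Fix $\theta\in(0,1/6]$ and $N\in\bN$. For each $j$, let $w_j$ be an increasing homeomorphism from $[0,\infty)$ onto $[1,\infty)$ such that
\begin{equation}\label{flat}
w_j(x+N)\le(1+\theta)w_j(x),\qquad x\ge0 .
\end{equation}
Later, $w_j$ will be a smoothed version of $f_j$. For $q\in\bR_+^\mJ$ and $A\subseteq\mJ$, put
\[
w^*(q)=\max_j w_j(q_j),\qquad L_j(x)=\int_0^xw_j(u)\,du,\qquad L_A(q)=\sum_{j\in A}L_j(q_j),
\]
and $L=L_\mJ$. We call $L_A(q)$ the \emph{energy} of $A$.

For non-empty $A$, the map $E_A(\ell)=\sum_{j\in A}L_j(w_j^{-1}(\ell))$ is an increasing homeomorphism from $[1,\infty)$ onto $[0,\infty)$. For $x\in\bR$, define the \emph{level} and the \emph{price} of $A$ by
\[
\ell_A(x)=E_A^{-1}(x^+),\qquad P_A(x)=\frac{\theta^{|A|}}{\ell_A(x)},
\]
with $\ell_\emptyset=P_\emptyset=1$. The level is the common weight of the queues in $A$ when energy $x$ is shared among them so as to equalize their weights. The price is continuous and nonincreasing, with values in $(0,1]$.

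A \emph{plan} is a vector $r\in\bR_+^\mJ$. For $u\ge0$, put
\[
A_r(u)=\{j:r_j\le u\},\qquad \pi_{q,r}(u)=P_{A_r(u)}\big(L_{A_r(u)}(q)-u\big).
\]
Our Lyapunov function is
\begin{equation}\label{Vdef}
V(q)=\min_{r\in\bR_+^\mJ}\int_0^{L(q)}\pi_{q,r}(u)\,du .
\end{equation}
Changing one $r_j$ by $h$ changes the integral by at most $|h|$, and replacing $r_j$ by $r_j\wedge L(q)$ does not change it. So the minimum is attained in $[0,L(q)]^\mJ$.

Informally, energy is drained at unit rate from a pool of queues, and queue $j$ enters the pool at time $r_j$. One unit of energy corresponds to $1/\ell_A$ jobs, and each job removed from the pool $A$ costs $\theta^{|A|}$. Then $V(q)$ is the least cost of emptying the network. Admitting a queue earns a discount, but admitting a very light queue pulls the level down. We will see that an optimal pool starts with every queue whose weight is comparable with the largest.

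\begin{proposition}[Gradient Bound]\label{prop:grad}
For each $q\in\bZ_+^\mJ$ there is a number $\kappa(q)\in[\theta^d,1]$ such that
\begin{equation}\label{grad}
V(y)-V(q)\le\kappa(q)\Big[\sum_{j\in\mJ}\frac{w_j(q_j)}{w^*(q)}(y_j-q_j)+3\theta\|y-q\|\Big]
\end{equation}
for all $y\in\bZ_+^\mJ$ with $\max_j|y_j-q_j|\le N$. Moreover, for all $q,y\in\bZ_+^\mJ$,
\begin{equation}\label{lip}
|V(y)-V(q)|\le2\|y-q\|,\qquad \tfrac12\theta^d\|q\|\le V(q)\le2\|q\| .
\end{equation}
\end{proposition}

\section{Proof of the Gradient Bound}\label{sec:grad}
We first derive the properties of an optimal plan for $q$, and then modify it into a plan for $y$.

Fix $q\ne0$ and an optimal plan $r\in[0,L(q)]^\mJ$. Abbreviate $w_j=w_j(q_j)$, $w^*=w^*(q)$ and $\pi=\pi_{q,r}$. For $B\subseteq\mJ$ and $u\in\bR$, write
\[
\ell_B[u]=\ell_B(L_B(q)-u),\qquad P_B[u]=P_B(L_B(q)-u).
\]
Thus $P_B[u]$ is continuous and nondecreasing in $u$. We use two inequalities:
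\begin{align}
\ell_B[u]&\le w^*, && u\ge0,\label{levelup}\\
\ell_{B\cup\{j\}}[u]&\ge\min\{\ell_B[u],w_j\}, && j\notin B.\label{leveldown}
\end{align}
Both are trivial if $\ell_B[u]=1$. Otherwise $B$ is non-empty and $E_B(\ell_B[u])=L_B(q)-u$. Then \eqref{levelup} holds because $L_B(q)\le E_B(w^*)$. If $m$ denotes the minimum in \eqref{leveldown}, then $E_{B\cup\{j\}}(m)\le L_B(q)-u+L_j(q_j)$, which gives \eqref{leveldown}.

Define the initial pool and its normalized price by
\[
A=\{j:r_j=0\},\qquad\kappa=w^*\pi(0).
\]

\begin{lemma}\label{lem:plan}
The optimal plan has the following properties.
\begin{enumerate}
\item[(a)] If $j\notin A$ and $B=\{i:r_i<r_j\}$, then $w_j\le\theta\,\ell_B[r_j]\le\theta w^*$.
\item[(b)] The function $\pi$ is nondecreasing on $[0,L(q))$.
\item[(c)] The set $A$ is non-empty, and $\theta^{|A|}\le\kappa\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lower $r_j$ by a small $h>0$. The pool changes from $B$ to $B\cup\{j\}$ on $[r_j-h,r_j)$ and is unchanged elsewhere. The cost cannot fall. Dividing by $h$ and letting $h\downarrow0$ gives $P_{B\cup\{j\}}[r_j]\ge P_B[r_j]$, that is,
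\[
\ell_{B\cup\{j\}}[r_j]\le\theta\,\ell_B[r_j].
\]
Since $\theta<1$, inequality \eqref{leveldown} forces $w_j\le\theta\,\ell_B[r_j]$. Now apply \eqref{levelup}.

(b) The function $\pi$ is nondecreasing between entry times. Let $v\in(0,L(q))$ be an entry time, and lower by $h$ all the $r_j$ that equal $v$. As in (a), optimality gives $\pi(v)\ge\pi(v-)$.

(c) Choose $i$ with $w_i=w^*$. By (a), $i\in A$. By \eqref{levelup}, $\pi(0)=P_A[0]\ge\theta^{|A|}/w^*$. Next, raise $r_j$ to a small $h>0$ for every $j\in A\setminus\{i\}$. The pool changes from $A$ to $\{i\}$ on $[0,h)$ and is unchanged elsewhere. So optimality gives $\pi(0)\le P_{\{i\}}[0]=\theta/w^*$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $y\in\bR_+^\mJ$ and put $\Delta_j=L_j(y_j)-L_j(q_j)$. Then
\begin{equation}\label{perturb}
V(y)-V(q)\le\kappa\Big[\sum_{j\in A}\frac{\Delta_j}{w^*}+\theta\sum_{j\notin A}\frac{\Delta_j^+}{w_j}\Big].
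\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mono} in the Appendix, $V$ is nondecreasing in each coordinate. Replacing $y_j$ by $\max\{y_j,q_j\}$ for $j\notin A$, we may therefore assume that $\Delta_j\ge0$ for $j\notin A$.

Number the queues $1,\dots,d$ so that $r_1\le\dots\le r_d$, listing queues with equal entry times in order of decreasing $w_j$. Put $A_k=\{1,\dots,k\}$, $n=|A|$ and $r_{d+1}=L(q)$. Thus $A=A_n$ and $r_n=0$.

Let $k>n$. The set $A_k$ consists of $B=\{i:r_i<r_k\}$ and some queues of weight at least $w_k$. By Lemma~\ref{lem:plan}(a) and repeated use of \eqref{leveldown}, $\ell_{A_k}[r_k]\ge w_k$. Also $\theta^k\le\theta^{n+1}\le\kappa\theta$ by Lemma~\ref{lem:plan}(c). Hence
\begin{equation}\label{entryprice}
P_{A_k}[v]\le\frac{\kappa\theta}{w_k}\quad\text{for all }v\le r_k,\qquad\text{and}\qquad\frac{\kappa\theta}{w_k}\ge\pi(0),
\end{equation}
where the second inequality holds because $w_k\le\theta w^*$.

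We now shift the entry times. Put $D_k=\Delta_1+\dots+\Delta_k$, and
\[
t_n=-\infty,\qquad t_{k+1}=r_{k+1}+D_k\quad(n\le k\le d).
\]
Then $t_n\le t_{n+1}\le\dots\le t_{d+1}=L(y)$. For $n\le k\le d$ and real $u$ with $t_k\le u<t_{k+1}$, define
\[
\varphi(u)=P_{A_k}[u-D_k]=P_{A_k}\big(L_{A_k}(y)-u\big).
\]
Let $r'$ be the plan with $r'_k=0$ for $k\le n$ and $r'_k=t_k^+$ for $k>n$. Then $\pi_{y,r'}=\varphi$ on $[0,L(y))$, so
\[
V(y)\le\int_0^{L(y)}\varphi(u)\,du .
\]

The interval $[D_n,L(y))$ is the disjoint union of two kinds of interval.
\begin{itemize}
\item The \emph{old} intervals are $[r_k+D_k,\,r_{k+1}+D_k)$, for $n\le k\le d$. On these, $\varphi(u)=\pi(u-D_k)$.
\item The \emph{new} intervals are $[r_k+D_{k-1},\,r_k+D_k)$, for $n<k\le d$. The $k$th has length $\Delta_k$, and on it $\varphi\le\kappa\theta/w_k$ by \eqref{entryprice}.
\end{itemize}
Let $\psi$ equal $\varphi$ on the old intervals and $\kappa\theta/w_k$ on the $k$th new interval. Then $\psi\ge\varphi$. By Lemma~\ref{lem:plan}(b) and \eqref{entryprice}, also $\psi\ge\pi(0)$. Furthermore,
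\[
\int_{D_n}^{L(y)}\psi(u)\,du=V(q)+\kappa\theta\sum_{k>n}\frac{\Delta_k}{w_k}.
\]
If $D_n\ge0$, then $\varphi(u)=P_A[u-D_n]\le\pi(0)$ on $[0,D_n)$. If $D_n<0$, then $\psi\ge\pi(0)$ on $[D_n,0)$. In both cases,
\[
\int_0^{L(y)}\varphi(u)\,du\le\pi(0)D_n+\int_{D_n}^{L(y)}\psi(u)\,du .
\]
Since $\pi(0)=\kappa/w^*$, this proves \eqref{perturb}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
For $q\ne0$, take $\kappa(q)=\kappa$ as above. For $q=0$ we have $V(0)=0$ and $w^*=1$, and the plan $r=0$ shows that $V(y)\le\theta^dL(y)$. So \eqref{perturb} also holds at $q=0$, with $A=\mJ$ and $\kappa=\theta^d$.

Let $z=y-q$ with $\max_j|z_j|\le N$. By \eqref{flat}, $|\Delta_j-w_jz_j|\le\theta w_j|z_j|$. For $j\in A$, this gives
\[
\frac{\Delta_j}{w^*}\le\frac{w_j}{w^*}z_j+\theta|z_j| .
\]
For $j\notin A$ we have $w_j/w^*\le\theta$, so
\[
\theta\frac{\Delta_j^+}{w_j}\le2\theta|z_j|\le\frac{w_j}{w^*}z_j+3\theta|z_j| .
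\]
Substituting into \eqref{perturb} proves \eqref{grad}.

If $\|y-q\|=1$, then \eqref{grad} gives $V(y)-V(q)\le1+3\theta\le2$. This yields the Lipschitz bound, and hence $V(q)\le2\|q\|$. Finally, let $q\ne0$ and choose $j$ with $w_j(q_j)=w^*(q)>1$. Then $q_j\ge1$. By \eqref{grad}, removing one job from queue $j$ lowers $V$ by at least $\theta^d(1-3\theta)\ge\theta^d/2$. The lower bound follows by induction on $\|q\|$.
\end{proof}

\section{Proof of Positive Recurrence}\label{sec:rec}
Assume that the weights are admissible and the arrivals are subcritical. Choose $\epsilon>0$ such that
\[
\rho=\bar a+\epsilon\mathbf 1\in\coS,
\]
where $\mathbf 1$ is the vector of ones. Then $0<\bar a_j<\rho_j\le M$ and $\epsilon\le M$. Put
\[
\theta=\frac{\epsilon}{28dM},\qquad c=\frac{\theta^d\epsilon}{2}.
\]
These constants depend only on $\mS$ and $\bar a$.

Let $K\in\bN$ be a block length, to be chosen later, and put $N=2KM$. Lemma~\ref{lem:weights} in the Appendix provides functions $w_j$ as in Section~\ref{sec:lyap} and a constant $H$ such that
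\begin{equation}\label{key}
\sum_{j\in\mJ}w_j(q_j)\big(\rho_j-\bar\sigma_j(q)\big)\le H,\qquad q\in\bZ_+^\mJ .
\end{equation}
This is our only use of the optimization \eqref{MWfg}. Let $V$ be the corresponding function \eqref{Vdef}, and choose $R>0$ so that $w^*(q)\ge4H/\epsilon$ whenever $\|q\|\ge R$. Both $V$ and $R$ depend on $K$, but $c$ and the bounds \eqref{lip} do not.

The fluctuations of the arrivals and of the randomized schedules over a block are
\[
\xi(t)=\Big\|\sum_{s=t+1}^{t+K}\big(a(s)-\bar a\big)\Big\|,\qquad
\zeta(t)=\Big\|\sum_{s=t+1}^{t+K}\big(\sigma(s)-\bar\sigma(Q(s-1))\big)\Big\| .
\]

\begin{proposition}[Single-Server Comparison]\label{prop:compare}
On every sample path, if $\|Q(t)\|\ge R$ then
\begin{equation}\label{block}
V(Q(t+K))-V(Q(t))\le5d\,\xi(t)+\zeta(t)-cK .
\end{equation}
Further, let $R'=2R+(2d+1)KM$ and $W(t)=(V(Q(t))-R')^+$. Then, for all $t\in\bZ_+$,
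\begin{equation}\label{lindley}
W(t+K)\le\big(W(t)+5d\,\xi(t)+\zeta(t)-cK\big)^+ .
\end{equation}
\end{proposition}

\begin{proof}
Write $q=Q(t)$, $y=Q(t+K)$, $\xi=\xi(t)$ and $\zeta=\zeta(t)$. Since $|\bar a_j-\sigma_j(s)|\le M$,
\begin{equation}\label{crude}
\|y-q\|\le\xi+dKM .
\end{equation}
Suppose that $\|q\|\ge R$. If $\xi>KM$, then $\xi>cK$, and \eqref{lip} and \eqref{crude} give
\[
V(y)-V(q)\le2(1+d)\xi\le5d\,\xi-cK .
\]

Suppose instead that $\xi\le KM$. During the block, each queue receives at most $2KM$ jobs and loses at most $KM$. So $|Q_j(s)-q_j|\le N$ for $t\le s\le t+K$, and \eqref{flat} gives $|w_j(Q_j(s))-w_j(q_j)|\le\theta w^*(q)$. Put $\hat w_j=w_j(q_j)/w^*(q)$. Applying \eqref{key} at the state $Q(s)$, we obtain
\[
\hat w\cdot\big(\rho-\bar\sigma(Q(s))\big)\le\frac{H}{w^*(q)}+\theta dM\le\frac\epsilon4+\theta dM .
\]
With sums over $t<s\le t+K$, we have
\begin{align*}
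y-q={}&\sum_s\big(a(s)-\bar a\big)+\sum_s\big(\bar\sigma(Q(s-1))-\sigma(s)\big)\\
&+\sum_s\big(\rho-\bar\sigma(Q(s-1))\big)-K\epsilon\mathbf 1 .
\end{align*}
Now $0\le\hat w_j\le1$, $\sum_j\hat w_j\ge1$ and $\|y-q\|\le2dKM$. Therefore
\[
\hat w\cdot(y-q)+3\theta\|y-q\|\le\xi+\zeta+K\Big(\frac\epsilon4+7\theta dM-\epsilon\Big)=\xi+\zeta-\frac{K\epsilon}2 .
\]
By \eqref{grad} and $\theta^d\le\kappa(q)\le1$, it follows that $V(y)-V(q)\le\xi+\zeta-cK$. This proves \eqref{block}.

If $\|q\|<R$, then \eqref{lip} and \eqref{crude} give
\[
V(y)\le2R+2\xi+2dKM\le R'+5d\,\xi+\zeta-cK .
\]
Together with \eqref{block}, this proves \eqref{lindley}.
\end{proof}

For the moment bounds we use a theorem of Kiefer and Wolfowitz \cite{KiWo56}; see \cite[Theorem~X.2.1]{As03}. Let $X_1,X_2,\dots$ be i.i.d.\ and integrable with negative mean, and let $p>0$. Then
\begin{equation}\label{KW}
\bE\Big(\sup_{m\ge0}\sum_{i=1}^mX_i\Big)^p<\infty\quad\Longleftrightarrow\quad\bE(X_1^+)^{p+1}<\infty .
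\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
In all three parts the arrivals are stationary and ergodic. Extend them to a stationary ergodic sequence indexed by $\bZ$, so that $\xi(t)$ is defined for all $t\in\bZ$. By the $L_1$ ergodic theorem, $\bE\xi(0)/K\to0$ as $K\to\infty$.

Let $\mG_t$ be the $\sigma$-field generated by all the arrivals and by $U(1),\dots,U(t)$. The vectors $\sigma(s)-\bar\sigma(Q(s-1))$ are martingale differences for this filtration, with components bounded by $M$. Hence $\bE[\zeta(t)\mid\mG_t]\le dM\sqrt K$. Because $c$ does not depend on $K$, we can fix $K$ so large that
\begin{equation}\label{chooseK}
5d\,\bE\xi(t)\le\frac{cK}4,\qquad\bE[\zeta(t)\mid\mG_t]\le\frac{cK}4 .
\end{equation}

\emph{Part (i).} Here $\xi(t)$ is independent of $Q(0),\dots,Q(t)$, and these states are $\mG_t$-measurable. By \eqref{block} and \eqref{chooseK}, on the event $\{\|Q(t)\|\ge R\}$,
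\[
\bE\big[V(Q(t+K))-V(Q(t))\,\big|\,Q(0),\dots,Q(t)\big]\le-\frac{cK}2 .
\]
Let $\tau$ be the first time in $\{0,K,2K,\dots\}$ at which $\|Q\|<R$. Then $V(Q(nK\wedge\tau))+\frac c2(nK\wedge\tau)$, $n\in\bZ_+$, is a nonnegative supermartingale. So, starting from $q$,
\[
\bE\tau\le\frac{2V(q)}c\le\frac{4\|q\|}c .
\]
This is the stated bound, with $C=4/c$. Since $\bE\|Q(1)\|\le\|q\|+\|\bar a\|$, applying the bound from time $1$ proves positive recurrence.

\emph{A bound for all times.} Define
\begin{align*}
Y(t)&=\sup_{m\ge0}\ \sum_{i=1}^m\Big(5d\,\xi(t-iK)-\frac{cK}2\Big),\\
Z(t)&=\max_{0\le m\le t/K}\ \sum_{i=1}^m\Big(\zeta(t-iK)-\frac{cK}2\Big),
\end{align*}
and $D=2\|Q(0)\|+2\sum_{s=1}^K\|a(s)\|$. By \eqref{lip}, $W(t)\le D$ for $0\le t<K$. Iterating \eqref{lindley} gives $W(t)\le D+Y(t)+Z(t)$ for every $t$. Therefore
\begin{equation}\label{pathbound}
\|Q(t)\|\le2\theta^{-d}\big(R'+D+Y(t)+Z(t)\big).
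\end{equation}

The variable $\zeta(s)-cK/2$ is $\mG_{s+K}$-measurable and has absolute value at most $dKM$. Using \eqref{chooseK} and $e^x\le1+x+x^2$ for $|x|\le1$, we find that for small $\mu>0$
\[
\bE\big[e^{\mu(\zeta(s)-cK/2)}\,\big|\,\mG_s\big]\le1-\frac{\mu cK}4+(\mu dKM)^2=:\delta<1 .
\]
Bounding the maximum by a sum and conditioning successively gives
\begin{equation}\label{Zbound}
\sup_t\bE e^{\mu Z(t)}\le\sum_{m\ge0}\delta^m<\infty .
\end{equation}

\emph{Part (ii).} For i.i.d.\ arrivals, $Y(t)$ is the supremum of a random walk whose increments are distributed as $X=5d\,\xi(0)-cK/2$, and $\bE X<0$. Suppose that $\bE\|a(1)\|^{p+1}<\infty$. Then $\bE D^p<\infty$, and $\bE Y(t)^p=\bE Y(0)^p<\infty$ by \eqref{KW}. Now \eqref{pathbound} and \eqref{Zbound} show that $\sup_t\bE\|Q(t)\|^p<\infty$.

Conversely, no queue loses more than $M$ jobs in a slot, so
\[
Q_j(t)\ge\max_{0\le m\le t}\ \sum_{s=t-m+1}^{t}\big(a_j(s)-M\big).
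\]
The right side is distributed as the maximum over $t$ steps of a random walk with drift $\bar a_j-M<0$. If $\sup_t\bE\|Q(t)\|^p<\infty$, then monotone convergence and \eqref{KW} give $\bE a_j(1)^{p+1}<\infty$ for each $j$.

If $\|a(1)\|$ has an exponential moment, then for small $\mu>0$ we have $\bE e^{\mu D}<\infty$ and $\bE e^{\mu X}<1$. Hence $\bE e^{\mu Y(t)}\le\sum_m(\bE e^{\mu X})^m<\infty$. The exponential bound follows from \eqref{pathbound}, \eqref{Zbound} and the inequality $e^{\mu(D+Y+Z)/3}\le e^{\mu D}+e^{\mu Y}+e^{\mu Z}$.

\emph{Part (iii).} The shift by $K$ steps preserves the law of the arrivals, although it need not be ergodic. By Birkhoff's theorem, the limits
\[
\Lambda(t)=\lim_{m\to\infty}\frac1m\sum_{i=1}^m\xi(t-iK)
\]
exist almost surely. Ergodicity of the one-step shift gives $\frac1K\sum_{k=0}^{K-1}\Lambda(t-k)=\bE\xi(0)$. So, by \eqref{chooseK}, almost surely some $k\in\{0,\dots,K-1\}$ satisfies $5d\,\Lambda(t-k)\le cK/4$, and for this $k$ we have $Y(t-k)<\infty$. Thus $Y^*(t)=\min_{0\le k<K}Y(t-k)$ is almost surely finite, and its law does not depend on $t$.

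For $t\ge K$, apply \eqref{pathbound} at the time $t-k$ that attains this minimum, and add the subsequent arrivals:
\[
\|Q(t)\|\le2\theta^{-d}\Big(R'+D+Y^*(t)+\sum_{k=0}^{K-1}Z(t-k)\Big)+\sum_{k=0}^{K-1}\|a(t-k)\| .
\]
Each term on the right is tight as $t$ varies, by stationarity or by \eqref{Zbound}. Hence so is $Q(t)$.
\end{proof}

\section{Proof of Instability}\label{sec:unstable}
The counterexamples use two queues. The set of schedules \emph{generated} by some vectors consists of all $\sigma\in\bZ_+^2$ lying componentwise below one of them. For such a set $\mS$ we have $\mS\wedge q\subseteq\mS$. Also, a strictly positive vector that lies strictly below a point of $\coS$ is in the interior of $\coS$. The following test identifies the schedule that the policy uses.

\begin{lemma}\label{lem:vertex}
Let $z$ be one of the vectors generating $\mS$, and suppose that $1\le z_j\le q_j$ for $j=1,2$. Put $p_j=f_j(q_j)g_j'(z_j)$. If $p\cdot z>p\cdot z'$ for every other generator $z'$, then in state $q$ the policy uses $z$ with probability one.
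\end{lemma}

\begin{proof}
Since $p$ is strictly positive, $z$ is the only maximizer of $p\cdot\sigma$ over $\mS$. Since $z\in\mS\wedge q$, inequality \eqref{tangent} gives
\[
0\le G_q(\bar\sigma(q))-G_q(z)\le p\cdot(\bar\sigma(q)-z).
\]
So any distribution on $\mS$ with mean $\bar\sigma(q)$ is concentrated at $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Choose two queues, labelled $1$ and $2$, at least one of which has an inadmissible weight. If $d>2$, we take the product of the schedule set below with $\{0,1\}^{d-2}$, and give the other queues independent Bernoulli$(1/2)$ arrivals. The optimization \eqref{MWfg} then separates, and Lemma~\ref{lem:vertex} applies unchanged to the first two coordinates. So it suffices to treat $d=2$.

\medskip
\emph{Case 1: both weights are unbounded.} We construct infinitely many levels that the total queue size can cross upwards but not downwards.

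After relabelling, there is a $\beta>1$ such that
\begin{equation}\label{jump}
f_1(n+1)\ge\beta^4f_1(n)
\end{equation}
for infinitely many $n$. Choose an integer $k$ with $\beta(k-1)>k$; then also $\beta k>k+1$. For $j=1,2$ there is an integer $b_j>k$ such that
\[
g_j'(b_j-k)\le\beta\gamma_j,\qquad\text{where }\gamma_j=g_j'(b_j+k).
\]
Indeed, otherwise $g_j'(1+2ki)\le\beta^{-i}g_j'(1)$ for all $i\in\bN$, which contradicts \eqref{gcond} because $g_j'$ is nonincreasing.

Let $\mS$ be generated by
\[
z^0=(b_1+1,\,b_2),\qquad z^1=(b_1+k,\,b_2-k),\qquad z^2=(b_1-k,\,b_2+k).
\]
Put $b=b_1+b_2$. The schedule $z^0$ serves $b+1$ jobs, and every other schedule serves at most $b$. Let $a_2(t)=b_2$. Let $a_1(t)$ equal $b_1$ with probability $3/4$ and $b_1+2$ with probability $1/4$. The mean $(b_1+\frac12,b_2)$ lies strictly below $(1-x)z^0+xz^2$ for small $x>0$, so the arrivals are subcritical.

For $n$ satisfying \eqref{jump}, define $m=m(n)\in\bZ_+$ by
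\[
\gamma_2f_2(m)\le\beta^2\gamma_1f_1(n)<\gamma_2f_2(m+1).
\]
Since both weights are unbounded, $m(n)$ exists and tends to infinity. We consider only those $n$ with $n,m\ge b+k$.

Suppose that $t\ge1$ and that $q=Q(t)$ satisfies $\|q\|=n+m+1$. We claim that only $b$ jobs are served in the next slot. Note that $q_j\ge a_j(t)\ge b_j$. There are two possibilities.
\begin{itemize}
\item Suppose $q_1\ge n+1$ and $q_2\le m$. Then $z^1\le q$. For $z=z^1$, the vector $p$ of Lemma~\ref{lem:vertex} satisfies
\[
p_1\ge\beta^4\gamma_1f_1(n),\qquad p_2\le\beta\gamma_2f_2(m)\le\beta^3\gamma_1f_1(n).
\]
So $p_1\ge\beta p_2$. Hence $p\cdot(z^1-z^0)=(k-1)p_1-kp_2>0$ and $p\cdot(z^1-z^2)>0$, and the policy uses $z^1$.
\item Suppose $q_1\le n$ and $q_2\ge m+1$. Then $z^2\le q$. For $z=z^2$ we have
\[
p_1\le\beta\gamma_1f_1(n),\qquad p_2\ge\gamma_2f_2(m+1)>\beta^2\gamma_1f_1(n).
\]
So $p_2\ge\beta p_1$. Hence $p\cdot(z^2-z^0)=kp_2-(k+1)p_1>0$ and $p\cdot(z^2-z^1)>0$, and the policy uses $z^2$.
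\end{itemize}
This proves the claim.

At least $b$ jobs arrive in each slot. So $\|Q\|$ never falls by more than one, and from time $1$ onwards it cannot fall from the level $n+m+1$. Once it is at or above this level at a time $t\ge1$, it stays at or above it. There are arbitrarily high levels of this kind.

On the other hand, $\|Q\|$ rises in every slot with $a_1(t)=b_1+2$. Almost surely there are arbitrarily long runs of such slots, so $\|Q\|$ is unbounded. It follows that $\|Q(t)\|\to\infty$.

\medskip
\emph{Case 2: one of the weights is bounded.} We can label the queues so that $f_2(\infty)=\sup_nf_2(n)$ is finite, and choose positive integers $k$, $b$ and $n\ge2k$, such that
\begin{equation}\label{starve}
k\,f_1(n)\,g_1'(2k)>2f_2(\infty)\,g_2'(b).
\end{equation}
To see this, suppose first that one weight is unbounded. Call it $f_1$ and take $n$ large. If both weights are bounded and some $g_j'$ tends to zero, call that queue $2$ and take $b$ large. In the remaining case $g_1'$ is bounded away from zero, and we take $k$ large and $n=2k$.

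Let $\mS$ be generated by $v=(k,\,b+2)$ and $z=(2k,\,b)$. Choose $\delta\in(0,1)$ so small that $\nu=k(1-\delta)/n$ exceeds $2\delta$. Let $a_1(t)$ equal $n$ with probability $\nu$, and $0$ otherwise. Independently, let $a_2(t)$ equal $b+1$ with probability $\delta$, and $b+2$ otherwise. Then $\bar a=(k(1-\delta),\,b+2-\delta)$ lies strictly below $v$, so the arrivals are subcritical.

Whenever $a_1(t)=n$, we have $Q(t)\ge(n,b+1)\ge z$. Then \eqref{starve} and Lemma~\ref{lem:vertex} show that $\sigma(t+1)=z$. Let $\Phi(x)=x_1/k+x_2$, so that
\[
\Phi(v)=b+3,\qquad\Phi(z)=b+2,\qquad\Phi(\bar a)=b+3-2\delta .
\]
Then $\Phi(\sigma(t+1))\le b+3-\bI[a_1(t)=n]$ for $t\ge1$. By the strong law of large numbers,
\[
\liminf_{t\to\infty}\frac{\Phi(Q(t))}t\ge\nu-2\delta>0
\]
almost surely.
\end{proof}

\begin{remark}\label{rem:poisson}
Case 1 uses arrivals that never vanish. For exponential weights this is not needed. Take $g_j(s)=s$ and $f_j(n)=\beta^n$ with $\beta>1$. Choose $k$ so large that $\beta(k-1)>k$ and the Poisson$(k)$ law has no atom of mass above $1/4$. Let $\mS$ be generated by $(2k,0)$, $(0,2k)$ and $(k+1,k)$. Independent Poisson arrivals with means $k+\frac12$ and $k$ are then subcritical.

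If $\|q\|\ge4k$ and $q_1\ne q_2$, then serving $2k$ jobs from the longer queue has strictly greater weight than $(k+1,k)$, so at most $2k$ jobs are served. Put $I(t)=\bI[Q_1(t)=Q_2(t)]$ and $X(t)=\|Q(t)\|-I(t)$. When $\|Q(t)\|\ge4k$, it follows that
\[
X(t+1)-X(t)\ge\|a(t+1)\|-2k-I(t+1).
\]
Given the past, $I(t+1)=1$ with probability at most $1/4$. So the right side has conditional mean at least $1/4$. It is also bounded below, with uniformly bounded conditional second moment. Hence, for small $\mu>0$, $e^{-\mu X(t)}$ is a supermartingale while $\|Q\|\ge4k$. For any integer $h\ge4k$, a chain started with $\|Q\|>h$ therefore enters $\{\|q\|<h\}$ with probability at most $e^{-\mu}$. From any state, $\|Q\|$ can exceed $h$ in one step. So every state is transient.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For utilities satisfying \eqref{gcond}, the MaxWeight-$(f,g)$ policies that are throughput optimal for every set of schedules are exactly those with admissible weights. For these weights, stability requires nothing of i.i.d.\ arrivals beyond a subcritical mean.

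Several questions remain. Condition \eqref{gcond} is used only in Case 1 of Theorem~\ref{thm:unstable}, and we do not know whether it can be removed. Theorem~\ref{thm:unstable} also chooses the schedules and arrivals to suit the weights. For a fixed network, or for Poisson arrivals only, more weights may be stable, although Remark~\ref{rem:poisson} shows that Poisson arrivals do not rescue exponential weights in general. Finally, our constant $C=8\epsilon^{-1}(28dM/\epsilon)^d$ is uniform over all admissible policies but exponential in the number of queues. It would be interesting to find the best constant that is uniform in this sense.

\appendix
\section{Other Lemmas}\label{app}

The first lemma was used in the proof of Lemma~\ref{lem:perturb}.

\begin{lemma}\label{lem:mono}
The function $V$ in \eqref{Vdef} is nondecreasing in each coordinate.
\end{lemma}

\begin{proof}
Let $y$ agree with $q$ except that $y_j<q_j$, and put $\Delta=L(q)-L(y)>0$. Given a plan $r$, define $r'_i=r_i$ if $r_i\le r_j$, and $r'_i=\max\{r_j,\,r_i-\Delta\}$ otherwise.

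For $u<r_j$ we have $A_{r'}(u)=A_r(u)$, and this set does not contain $j$. So $\pi_{y,r'}(u)=\pi_{q,r}(u)$. For $u\ge r_j$ we have $A_{r'}(u)=A_r(u+\Delta)$, and this set contains $j$. So $\pi_{y,r'}(u)=\pi_{q,r}(u+\Delta)$.

Thus the integral of $\pi_{y,r'}$ over $[0,L(y)]$ equals the integral of the positive function $\pi_{q,r}$ over a subset of $[0,L(q)]$. Taking $r$ optimal for $q$ gives $V(y)\le V(q)$.
\end{proof}

The second lemma supplies the functions $w_j$ used in Section~\ref{sec:rec}.

\begin{lemma}\label{lem:weights}
Suppose that the weights are admissible and that $\rho\in\coS$ is strictly positive. For any $\theta>0$ and $N\in\bN$, there are increasing homeomorphisms $w_j:[0,\infty)\to[1,\infty)$ and a constant $H$ satisfying \eqref{flat} and \eqref{key}.
\end{lemma}

\begin{proof}
Put $\gamma_j=g_j'(\rho_j)>0$. Let $X$ be a random element of $\mS$ with mean $\rho$. Given $q$, let $s=\bE[X\wedge q]\in\coqS{q}$. If $q_j\ge M$ then $s_j=\rho_j$, and if $1\le q_j<M$ then $s_j\ge\rho_j/M$. By optimality of $\bar\sigma(q)$ and \eqref{tangent},
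\begin{align*}
0&\le G_q(\bar\sigma(q))-G_q(s)\\
&\le\sum_{j:\,q_j\ge M}\gamma_jf_j(q_j)\big(\bar\sigma_j(q)-\rho_j\big)+\sum_{j\in\mJ}f_j(M)\big(g_j(M)-g_j(\rho_j/M)\big).
\end{align*}
When $q_j<M$, the term $\gamma_jf_j(q_j)(\rho_j-\bar\sigma_j(q))$ is at most $\gamma_jf_j(M)M$. So there is a constant $H_0\ge0$ such that
\begin{equation}\label{H0}
\sum_{j\in\mJ}\gamma_jf_j(q_j)\big(\rho_j-\bar\sigma_j(q)\big)\le H_0,\qquad q\in\bZ_+^\mJ .
\end{equation}

Let $h_j$ be the linear interpolation of the sequence $\gamma_jf_j(n)+n/(n+1)$, $n\in\bZ_+$. It is continuous, strictly increasing and unbounded, with $h_j(0)=0$. By \eqref{admissible}, $h_j(n+1)/h_j(n)\to1$. Hence
\[
\frac{h_j(x+N)}{h_j(x)}\le\frac{h_j(\lfloor x\rfloor+N+1)}{h_j(\lfloor x\rfloor)}\to1\qquad\text{as }x\to\infty .
\]
Choose $x_0$ so that $h_j(x+N)\le(1+\theta)h_j(x)$ for all $x\ge x_0$ and all $j$. Choose $\eta\in(0,1]$ so that $\eta h_j(x_0+N)\le\theta$ for all $j$, and put
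\[
w_j=1+\eta h_j .
\]
For $x\ge x_0$, inequality \eqref{flat} follows from the choice of $x_0$. For $x<x_0$, it holds because $w_j(x+N)\le1+\theta$ and $w_j(x)\ge1$.

Finally, $0\le w_j(n)-\eta\gamma_jf_j(n)\le2$ for $n\in\bZ_+$, and $|\rho_j-\bar\sigma_j(q)|\le M$. So \eqref{H0} gives \eqref{key} with $H=H_0+2dM$.
\end{proof}

\end{document}
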